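\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\eps{\varepsilon}
\def\conv{\mathcal{C}}

\title[The Madiman--Wang conjecture]{A short counterexample to the Madiman--Wang conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jaye, Livshyts, Paouris and Pivovarov showed by a variational argument that the generalized Gaussian does not minimize the $2$-R\'enyi entropy of a sum of two IID real random variables of given $2$-R\'enyi entropy. We prove this in half a page, using only elementary integrals: one arch of the sine curve does better. Separate arguments disprove the conjecture in every dimension and for any number $n\geq2$ of summands, with IID summands for the orders $1<p\leq 2$, and without the IID requirement for all $1<p<\infty$.
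\end{abstract}

\maketitle

\section{Introduction}

Let $1<p<\infty$. A random vector $X$ in $\R^d$ with density $f$ has $p$-R\'enyi entropy
$$h_p(X)=-\frac{1}{p-1}\log\int_{\R^d}f(x)^p\,dx .$$
The limiting case $p=1$ is the Shannon entropy. There the entropy power inequality says that, among independent summands of prescribed entropies, Gaussians give the sum of least entropy; see \cite{DCT}.

Versions of this inequality for $p>1$ were found by Bobkov and Chistyakov \cite{BC}, Ram and Sason \cite{RS}, and Bobkov and Marsiglietti \cite{BM}. Recently Wu and Li \cite{WL} showed that the constant of \cite{RS} is the best one valid in all dimensions at once. In a fixed dimension, a natural candidate for the extremal density is the \emph{generalized Gaussian}
$$G_{\beta,p}(x)=\alpha(1-\beta|x|^2)_+^{1/(p-1)},\qquad \beta>0,$$
normalized by $\alpha$ to have integral one, since it maximizes $h_p$ for a given second moment \cite{CHV,LYZ}. The following was proposed in \cite[Conjecture IV.3]{MW}.

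\begin{conj}[Madiman--Wang]\label{conj}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with densities. Let $Z_1,\dots,Z_n$ be independent, with densities $G_{\beta_j,p}$ such that $h_p(Z_j)=h_p(X_j)$. Then
$$h_p(X_1+\dots+X_n)\geq h_p(Z_1+\dots+Z_n).$$
\end{conj}

The main theorem of Jaye, Livshyts, Paouris and Pivovarov \cite[Section 1 and Proposition 4.1]{JLPP} is that this fails for $d=1$, $p=2$, $n=2$ and identically distributed summands. Their proof, the only one we know of, uses a scaling lemma and a perturbation argument to derive an Euler--Lagrange equation. They rule the equation out for $G=G_{1,2}$ by examining the sixth distributional derivative of $G*G*G$.

In Section \ref{main} we prove the same theorem by writing down a better density. That section is the whole proof. It needs no variational argument and no cited result, and it gives an explicit entropy gap. The two densities compared there are familiar in statistics as the cosine and Epanechnikov kernels, and the integrals involved are standard kernel constants (see e.g.\ \cite{O}). Our observation is that comparing them settles the question.

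Sections \ref{variation} and \ref{other} are an independent supplement on parameters not treated in \cite{JLPP}, and there we do borrow the variational approach of that paper. For all $d\geq1$ and $n\geq2$, we show that Conjecture \ref{conj} fails whenever $1<p<\infty$, and that it fails for identically distributed summands whenever $1<p\leq2$. We end with a few remarks.

\section{The counterexample}\label{main}

\begin{thm}\label{mainthm}
Let $\beta>0$ and $\lambda=24\sqrt\beta/(5\pi)$. Let $Z,Z'$ be independent with density $G_{\beta,2}$ on $\R$, and let $X,X'$ be independent with density $\frac\lambda2\sin(\lambda x)$ on $[0,\pi/\lambda]$. Then
$$h_2(X)=h_2(Z)\quad\text{and}\quad h_2(X+X')<h_2(Z+Z').$$
\end{thm}

\begin{proof}
The squared $L^2$ norms of the two densities are $3\sqrt\beta/5$ and $\pi\lambda/8$, so $h_2(X)=h_2(Z)$. For independent $U,U'$ with density $u$, put
$$J(u)=\frac{\|u*u\|_2^2}{\|u\|_2^2}=e^{h_2(U)-h_2(U+U')}.$$
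The change of variable $x\mapsto ax+b$ adds $\log|a|$ to both entropies, so it preserves $J$. It therefore suffices to show that $J(f)>J(g)$, where
$$f(x)=\tfrac12\sin x\ \text{ on }[0,\pi],\qquad g(x)=6x(1-x)\ \text{ on }[0,1].$$
We have $\|f\|_2^2=\pi/8$ and $\|g\|_2^2=6/5$. For $0\leq t\leq\pi$ and $0\leq t\leq1$ respectively,
\begin{align*}
f*f(t)&=\frac14\int_0^t\sin x\,\sin(t-x)\,dx=\frac18(\sin t-t\cos t),\\
g*g(t)&=36\int_0^t x(1-x)(t-x)(1-t+x)\,dx=\frac65(5t^3-5t^4+t^5).
\end{align*}
Since $f*f$ is symmetric about $\pi$ and $g*g$ is symmetric about $1$, expanding the squares gives
\begin{align*}
J(f)&=\frac1{4\pi}\int_0^\pi\bigl(\sin^2t-t\sin2t+t^2\cos^2t\bigr)\,dt\\
&=\frac1{4\pi}\Bigl(\frac\pi2+\frac\pi2+\frac{\pi^3}6+\frac\pi4\Bigr)=\frac{\pi^2}{24}+\frac5{16}>0.723,\\[4pt]
J(g)&=\frac{12}5\int_0^1\bigl(25t^6-50t^7+35t^8-10t^9+t^{10}\bigr)\,dt\\
&=\frac{12}5\Bigl(\frac{25}7-\frac{25}4+\frac{35}9-1+\frac1{11}\Bigr)=\frac{167}{231}<0.723.
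\end{align*}
The first inequality follows from $\pi>3.14$, and the second from $231\cdot0.723=167.013$.
\end{proof}

\section{The first variation}\label{variation}

From now on $d\geq1$, $n\geq2$ and $1<p<\infty$. Put $s=1/(p-1)$ and $G=G_{1,p}=\alpha(1-|x|^2)_+^s$. Write $D$ for the closed unit ball and $\conv_m(f)$ for the convolution of $m$ copies of $f$. For identically distributed summands, the following lemma is a form of the necessary condition in \cite[Proposition 3.1]{JLPP}.

\begin{lem}\label{lagrange}
Let $Z_1,\dots,Z_n$ be independent with densities $G_{\beta_j,p}$, where $\beta_1=1$. Let $w$ be the density of $Z_2+\dots+Z_n$, and suppose that
$$K=w*(w*G)^{p-1}$$
is not an affine function of $|x|^2$ on $D$. Then Conjecture \ref{conj} fails for these $d,p,n$. If moreover every $\beta_j=1$, it fails for identically distributed summands.
\end{lem}

\begin{proof}
For $\varphi\in C(D)$ with $\|\varphi\|_\infty<1$, set $f=(1+\varphi)G\geq0$. The integrals $\int f$, $\int f^p$ and $\int(f*w)^p$ are $C^1$ functions of $\varphi$, because $t\mapsto|t|^p$ is $C^1$ and all the functions involved are bounded and supported in a fixed ball. As $w$ is even, the derivatives at $0$ in the direction $\varphi$ are
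$$\int\varphi G,\qquad p\int\varphi G^p,\qquad p\int\varphi GK,$$
and the first two are linearly independent functionals.

Suppose the conjecture holds. Give $X_1$ the density $f$ and take $X_j=Z_j$ for $j\geq2$. We see that $\varphi=0$ maximizes the third integral when the first two are held fixed. The Lagrange multiplier rule yields $GK=aG+bG^p$ for some $a,b\in\R$. Since $K$ is continuous, $K=a+bG^{p-1}$ on $D$, contrary to the hypothesis.

If every $\beta_j=1$, argue in the same way with $\int\conv_n(f)^p$, whose derivative at $0$ is $np\int\varphi GK$.
\end{proof}

\section{Other values of $d$, $p$ and $n$}\label{other}

We first let all summands but one be small. Bobkov and Marsiglietti \cite[Section V]{BM} used a small summand to test a different R\'enyi entropy power inequality.

\begin{prop}\label{allp}
For all $d\geq1$, $n\geq2$ and $1<p<\infty$, Conjecture \ref{conj} is false.
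\end{prop}

\begin{proof}
Take $\beta_2=\dots=\beta_n=\eps^{-2}$ in Lemma \ref{lagrange}. If $Y,Y'$ are independent with density $\conv_{n-1}(G)$, then $K$ equals
$$K_\eps(x)=\E_Y\Bigl[\bigl(\E_{Y'}\,G(x+\eps Y+\eps Y')\bigr)^{p-1}\Bigr].$$
The vectors $Y,Y'$ are bounded and symmetric. So for fixed $|x|<1$, this expression is a smooth even function of $\eps$ near $0$, and
$$K_\eps(x)=\alpha^{p-1}(1-|x|^2)+O(\eps^2).$$
Fix a unit vector $e$. If $K_\eps$ were affine in $|x|^2$ on $D$ for every $\eps>0$, we would have
$$K_\eps(e)=4K_\eps(e/2)-3K_\eps(0)=O(\eps^2).$$
However, $\eps^{-s}G(e+\eps y)=\alpha(-2\langle e,y\rangle-\eps|y|^2)_+^s$ increases to $\alpha(-2\langle e,y\rangle)_+^s$ as $\eps\downarrow0$. Since $s(p-1)=1$, the ratio $K_\eps(e)/\eps$ has a positive limit, which is a contradiction. Hence Lemma \ref{lagrange} applies for some $\eps$.
\end{proof}

For identically distributed summands we use Kingman's convolution \cite{K}, which Vignat and Plastino \cite{VP} applied to sums of generalized Gaussians. For $\sigma>0$, let $W$ have density $\alpha_\sigma(1-|x|^2)_+^\sigma$ on $\R^d$. If $R>0$ is a random variable independent of $W$, then $RW$ has density
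$$\Phi_{\sigma,R}(x)=\alpha_\sigma\,\E\bigl[R^{-d-2\sigma}(R^2-|x|^2)_+^\sigma\bigr].$$
This function is continuous for $x\neq0$, and identities involving it are meant for $x\neq 0$.

We need two classical facts about the normalized Bessel function $j_\nu(r)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r)$, where $\nu=\sigma+d/2$. First, $W$ has characteristic function $j_\nu(|\xi|)$ \cite[Chapter IV, Theorem 4.15]{SW}. Second, Gegenbauer's product formula \cite[\S11.41]{W} states that
$$j_\nu(a)j_\nu(b)=\E\, j_\nu\bigl(\sqrt{a^2+b^2-2abT}\bigr),\qquad a,b\geq0,$$
where $T$ has density proportional to $(1-t^2)^{\nu-1/2}$ on $(-1,1)$. Comparing characteristic functions, we obtain, for independent $A>0$, $B>0$ and $T$,
\begin{equation}\label{kingman}
\Phi_{\sigma,A}*\Phi_{\sigma,B}=\Phi_{\sigma,R},\qquad R=\sqrt{A^2+B^2-2ABT}.
\end{equation}

The case $\sigma=1$ has a simple description. A convex function $V$ on $(0,\infty)$ that vanishes for large $t$ satisfies $V(t)=\int(\tau-t)_+\,dV'(\tau)$. Hence every compactly supported probability density that is convex in $|x|^2$ has the form $\Phi_{1,R}$. Moreover, the second derivative of $\Phi_{1,R}$ in the variable $t=|x|^2$ is the law of $R^2$ multiplied by the positive weight $\alpha_1t^{-1-d/2}$. So, for $0\leq a<b$,
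\begin{equation}\label{affine}
\Phi_{1,R}\text{ is affine in }|x|^2\text{ on }\{a<|x|<b\}\iff\Prob(a<R<b)=0.
\end{equation}

\begin{prop}\label{iid}
For all $d\geq1$, $n\geq2$ and $1<p\leq2$, Conjecture \ref{conj} fails for identically distributed summands.
\end{prop}

\begin{proof}
Iterating (\ref{kingman}) with $\sigma=s$ gives $\conv_m(G)=\Phi_{s,R_m}$, where $R_1=1$ and $R_m<m$ almost surely for $m\geq2$. Thus
\begin{equation}\label{norm}
\conv_m(G)(x)^{p-1}=\alpha^{p-1}\bigl\|R_m^{-2-d/s}(R_m^2-|x|^2)_+\bigr\|_{L^s(\Prob)}.
\end{equation}
As $p\leq2$, we have $s\geq1$. By Minkowski's inequality the function (\ref{norm}) is convex in $|x|^2$, and hence so is its $s$-th power $\conv_m(G)$. We may therefore write
$$\conv_{n-1}(G)=\Phi_{1,A},\qquad \conv_n(G)^{p-1}=c\,\Phi_{1,B},$$
with $c>0$ and $A,B$ independent.

The function $\conv_m(G)$ is positive exactly on $\{|x|<m\}$. Taking $m=n-1$, we see that $n-1$ is the largest point in the support of $A$. Taking $m=n$ and using (\ref{norm}), we get, as $|x|\uparrow n$,
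$$0<\conv_n(G)(x)^{p-1}\leq\alpha^{p-1}(n^2-|x|^2)\,\Prob(R_n>|x|)^{1/s}=o(n^2-|x|^2).$$
So $\Phi_{1,B}$ is not affine in $|x|^2$ on $\{n-1<|x|<n\}$. By (\ref{affine}), the support of $B$ contains a point $b\in(n-1,n)$.

Now (\ref{kingman}) with $\sigma=1$ gives
$$K=\conv_{n-1}(G)*\conv_n(G)^{p-1}=c\,\Phi_{1,R}.$$
When $(A,B,T)$ is close to $(n-1,b,1)$, the value of $R$ is close to $b-(n-1)\in(0,1)$. Hence $\Prob(0<R<1)>0$. By (\ref{affine}), $K$ is not affine in $|x|^2$ on $D$, and Lemma \ref{lagrange} applies with every $\beta_j=1$.
\end{proof}

\section{Remarks}

The gap in Theorem \ref{mainthm} is
$$h_2(Z+Z')-h_2(X+X')=\log\Bigl[\frac{231}{167}\Bigl(\frac{\pi^2}{24}+\frac5{16}\Bigr)\Bigr]=0.00109\ldots$$
We do not claim that the sine density is a minimizer. Minimizers exist by \cite[Proposition 2.2]{JLPP}, and we have not identified them.

For $p=2$, Proposition \ref{iid} has a geometric explanation. Here $G$ is the $d$-dimensional marginal of a uniform random unit vector in $\R^{d+4}$. Thus $K=\conv_{2n-1}(G)=\Phi_{1,R}$, where $R$ is the length of a sum of $2n-1$ independent such vectors. By (\ref{affine}), extremality of $G$ would force this sum to stay outside the open unit ball almost surely, which it does not.

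The convexity of (\ref{norm}) was deduced from $p\leq2$. We have not settled the case of identically distributed summands when $2<p<\infty$.

\begin{thebibliography}{JLPP}

\bibitem[BC]{BC} S. G. Bobkov and G. P. Chistyakov, \emph{Entropy power inequality for the R\'enyi entropy}, IEEE Trans. Inform. Theory 61 (2015), 708--714.

\bibitem[BM]{BM} S. G. Bobkov and A. Marsiglietti, \emph{Variants of the entropy power inequality}, IEEE Trans. Inform. Theory 63 (2017), 7747--7752.

\bibitem[CHV]{CHV} J. Costa, A. Hero and C. Vignat, \emph{On solutions to multivariate maximum $\alpha$-entropy problems}, Lecture Notes in Comput. Sci. 2683 (2003), 211--228.

\bibitem[DCT]{DCT} A. Dembo, T. M. Cover and J. A. Thomas, \emph{Information theoretic inequalities}, IEEE Trans. Inform. Theory 37 (1991), 1501--1518.

\bibitem[JLPP]{JLPP} B. Jaye, G. V. Livshyts, G. Paouris and P. Pivovarov, \emph{Remarks on the R\'enyi entropy of a sum of IID random variables}, arXiv:1904.08038.

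\bibitem[K]{K} J. F. C. Kingman, \emph{Random walks with spherical symmetry}, Acta Math. 109 (1963), 11--53.

\bibitem[LYZ]{LYZ} E. Lutwak, D. Yang and G. Zhang, \emph{Moment-entropy inequalities for a random vector}, IEEE Trans. Inform. Theory 53 (2007), 1603--1607.

\bibitem[MW]{MW} L. Wang and M. Madiman, \emph{Beyond the entropy power inequality, via rearrangements}, IEEE Trans. Inform. Theory 60 (2014), 5116--5137.

\bibitem[O]{O} J. L. Ojeda Cabrera, R package \texttt{locpol}, CRAN, documentation pages \emph{Kernels} and \emph{Kernel characteristics}.

\bibitem[RS]{RS} E. Ram and I. Sason, \emph{On R\'enyi entropy power inequalities}, IEEE Trans. Inform. Theory 62 (2016), 6800--6815.

\bibitem[SW]{SW} E. M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press, 1971.

\bibitem[VP]{VP} C. Vignat and A. Plastino, \emph{Geometry of the central limit theorem in the nonextensive case}, arXiv:0901.4621.

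\bibitem[W]{W} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem[WL]{WL} H. Wu and Y. Li, \emph{Dimension-uniform sharpness in R\'enyi entropy power inequalities}, arXiv:2612.24538.

\end{thebibliography}

\end{document}
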